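\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Sign}{Sign}

\title{Hessian-Aware Zeroth-Order Optimization\\ Attains the Minimax Rate in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many noisy function values are needed to minimize a Lipschitz convex function on the $d$-dimensional unit ball to accuracy $\eps$? We settle this question, up to logarithmic factors, in the whole high-dimensional regime $d\ge\eps^{-2}$. The answer is $\min\{d^2/\eps^4,\ d^{5/2}/\eps^2\}$. We also show that the minimax regret of stochastic bandit convex optimization is of order $d^{4/3}\sqrt n$ for horizons $d^{10/3}\le n\le d^{23/6}$. The lower bounds are due to Rajaraman and Han. We supply a matching polynomial-time algorithm. It learns a search covariance from averaged Hessians at a coarse accuracy, and it uses the unknown objective itself as the regularizer of an accelerated mirror descent. The analysis rests on an entropy inequality for diffusions with feedback. No smoothness or strong convexity is assumed.
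\end{abstract}

\tableofcontents

\section{Introduction}

We study the problem
\begin{equation}\label{eq:prob}
f^\star=\min_{x\in\Ball}f(x),
\end{equation}
where $\Ball$ is the Euclidean unit ball of $\R^d$ and $f$ is convex and $1$-Lipschitz. A query at $x\in\Ball$ returns $f(x)$ plus independent $N(0,1)$ noise. Let $N^\star(d,\eps)$ be the least number of queries with which an algorithm can guarantee $\E f(\hat x)-f^\star\le\eps$ for every such $f$. Let $R^\star(d,n)$ be the minimax value of the regret $\E\sum_{t\le n}(f(x_t)-f^\star)$.

The basic zeroth-order method probes $f$ along isotropic random directions. It gives $N^\star=O(d^2/\eps^4)$ and $R^\star=O(\sqrt d\,n^{3/4})$ \cite{FKM}. A \emph{Hessian-aware} method, in the sense of Ye, Huang, Fang, Li and Zhang \cite{Ye}, probes along directions $A\xi$, where $\xi$ is Gaussian and $AA^\top$ imitates an inverse Hessian. They showed that a good $A$ speeds up convergence. But $A$ must itself be learned from function values. This raises the question of how much Hessian information is worth once its cost is counted.

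In the noisy model, learning the curvature all the way down to accuracy $\eps$ gives $N^\star=\tO(d^3/\eps^2)$ \cite{LG,ONM}. In the other direction, Rajaraman and Han \cite[Theorems 1.1 and 1.2]{RH} proved that, for large $d$, for $\eps$ below a constant, and for $n\ge Cd^2$,
\begin{equation}\label{eq:lower}
N^\star(d,\eps)\ge c\min\Big\{\frac{d^2}{\eps^4},\frac{d^{5/2}}{\eps^2}\Big\},
\qquad
R^\star(d,n)\ge c\min\big\{\sqrt d\,n^{3/4},\ d^{4/3}\sqrt n\big\}.
\end{equation}
The first branch of each minimum is attained by the isotropic method. We attain the second branch, and obtain
\begin{align}
N^\star(d,\eps)&=\tilde\Theta\Big(\min\Big\{\frac{d^2}{\eps^4},\frac{d^{5/2}}{\eps^2}\Big\}\Big)&&\text{for } d^{-1/2}\le\eps\le c,\label{eq:mainN}\\
R^\star(d,n)&=\tilde\Theta\big(\min\{\sqrt d\,n^{3/4},\ d^{4/3}\sqrt n\}\big)&&\text{for } Cd^2\le n\le d^{23/6}.\label{eq:mainR}
\end{align}
The condition $d\ge\eps^{-2}$ is the classical large-scale regime, in which the subgradient method is optimal among first-order methods \cite{NY}. At its edge $\eps=d^{-1/2}$, both upper bounds above equal $d^4$, and the true complexity is $d^{7/2}$.

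The exponent $5/2$ has a simple explanation. Learn the covariance only at a coarse accuracy $\Delta\ge\eps$, at a cost of $d^3/\Delta^2$ queries. If the sublevel set $\{f\le f^\star+\Delta\}$ were a ball in the learned coordinates, the isotropic method would finish with $d^2\Delta^2/\eps^4$ further queries. The two costs balance at $\Delta=d^{1/4}\eps$.

The difficulty is that the sublevel set need not be a ball. It can have long spikes that random probes do not detect, and the minimizer can sit at the tip of one. The usual analysis of gradient descent pays for the squared diameter, which can be too large by a factor $\Delta^{-2}$. That cancels the entire gain. We replace the diameter by the Gaussian width, which the spikes hardly affect. This requires mirror descent over a convex set that is known only through noisy values.

\subsection{Main Contribution}

\begin{enumerate}[(i)]
\item We prove the upper bounds in \eqref{eq:mainN} and \eqref{eq:mainR} (Theorems~\ref{thm:query} and~\ref{thm:regret}). Thus, in high dimension, adapting to curvature saves at most logarithmic factors when $\eps\ge d^{-1/4}$. Below that threshold it saves a factor $\tilde\Theta(\eps^{-2}d^{-1/2})$.
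\item We give a Hessian approximation for arbitrary Lipschitz convex functions (Theorem~\ref{thm:frame}). With $\tO(d^3/\Delta^2)$ queries it finds coordinates in which a standard Gaussian has loss $O(\Delta)$ and the $\Delta$-sublevel set has Gaussian width $\tO(d)$.
\item We give an accelerated method that works in these coordinates with only $\tO(\Delta^{-2})$ calls to a sampler for its mirror map (Theorem~\ref{thm:run}). The main tool is an entropy inequality (Lemma~\ref{lem:entropy}). It tolerates errors in the mirror map that are large, biased and persistent.
\end{enumerate}

We do not determine $N^\star$ for $\eps\ll d^{-1/2}$, or $R^\star$ for $n\gg d^{23/6}$. In particular, the dependence on $d$ as $n\to\infty$ remains open.

\subsection{Related Work}

Rates of the form $\mathrm{poly}(d)\sqrt n$ for stochastic convex bandits begin with \cite{AFHKR}. The rate $\tO(d^{3/2}\sqrt n)$ is due to \cite{LG,ONM}, and it is now known for adversarial losses as well \cite{BJLR}. For a fixed loss on the ball, the recent paper \cite{Hidden} reports two improvements from 2026. One is $\tO(d^{17/12}\sqrt n)$, in a preprint by mt0-svg. The other is the exponent $(345+\sqrt2)/246\approx1.408$, due to Peng and Wu, which converts to about $d^{2.82}/\eps^2$ queries. We quote both from \cite{Hidden}. They remain the best bounds that we know for very long horizons. Rajaraman and Han \cite{RH} match their regret lower bound on their own family of hard functions. We know of no earlier algorithm that attains the second branches of \eqref{eq:lower} on the whole class over a polynomial range of parameters.

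Several ingredients have precedents. Positions in which a convex body has small mean norm and small mean width are classical for symmetric bodies \cite{PisierBook}, and were obtained for general bodies by Bizeul and Klartag \cite{BK}. We need to find such a position from noisy values, and we give a direct proof. Repeatedly stretching the directions of large variance follows \cite{JLLV}. Our gradient step is a version of the Barker proposal \cite{LZ,MZ}, and our coupling analysis of the sampler is of the standard type \cite{DM}.

Bounding the Laplacian of a perturbed potential by a Gaussian width comes from \cite{ALST}. The dynamics resemble accelerated mirror descent \cite{KBB}, with damping terms suggested by Zames--Falb multipliers \cite{ZF}. Variance reduction on a dyadic tree appears in \cite{AFKT}. Lemma~\ref{lem:entropy} is inspired by F\"ollmer's treatment of time reversal \cite{Follmer} and by the second law of thermodynamics with feedback \cite{SU}.

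\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes notation and lists standard facts. Section~\ref{sec:method} presents the method, its convergence and its query complexity. Section~\ref{sec:hess} constructs the Hessian approximation, and Section~\ref{sec:concl} concludes. The proofs are in the appendices, in the order of the statements.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The vectors $\xi,\xi',Z$ are independent standard Gaussians in $\R^d$. Differential entropy is $H(\cdot)$, and $W_2$ is the quadratic Wasserstein distance. The letters $c,C$ denote absolute constants. We put $L=\lceil100\log d\rceil$, and $\tO$ hides a fixed power of $L$.

We assume that $d$ exceeds an absolute constant. For bounded $d$, the parameters in our main theorems are bounded and the claims follow from \cite{FKM}. Throughout,
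\[
d^{-1/3}\le\Delta\le1,\qquad P=\Delta^{-2}\le d^{2/3},\qquad 1/d\le\eps\le\Delta .
\]

\subsection{Convex Extension}

Let $\Pi$ be the projection onto $\Ball$. For $|x|>1$ define
\[
f(x)=f(\Pi x)+3|x|+1/|x|-4 .
\]

\begin{lemma}\label{lem:ext}
The extension is convex and $4$-Lipschitz on $\R^d$, and $f(x)\ge f(\Pi x)+2(|x|-1)_+$.
\end{lemma}

A query at $\Pi x$ simulates a query at $x$. We may therefore query anywhere in $\R^d$. We call $f(x)-f^\star$ the \emph{loss} of a query or of a point. It bounds the loss at $\Pi x$.

\subsection{Gaussian Smoothing}

For a convex $\lambda$-Lipschitz function $p$, let $p_r(x)=\E p(x+r\xi)$. This function is convex, $\lambda$-Lipschitz and at least $p$. Its derivatives of positive order are bounded. Moreover, $\nabla p_r(x)=\E[p(x+r\xi)\xi]/r$, and Bessel's inequality gives $\|\nabla^2p_r\|_F\le\lambda/r$.

Besides Gaussian concentration, we use the following standard facts.
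\begin{enumerate}[(F1)]
\item If $MM^\top\preceq NN^\top$ and $\phi$ is convex, then $\E\phi(M\xi)\le\E\phi(N\xi)$.
\item (Maurey--Pisier \cite{Pisier}.) If $\mathcal R$ is a smooth Lipschitz map with $\E\mathcal R(\xi)=0$ and $\phi$ is convex, then $\E\phi(\mathcal R(\xi))\le\E\phi(\frac\pi2\sum_i\xi'_i\,\partial_i\mathcal R(\xi))$.
\item (\cite{Tropp}.) For symmetric $d\times d$ matrices $M_i$, we have $\E\tr\exp(\sum_i\xi_iM_i)\le d\exp(\frac12\|\sum_iM_i^2\|)$.
\item (\cite{Talagrand,BGL}.) Let $X\sim\pi\propto e^{-U}$, where $\nabla^2U$ is bounded and $\nabla^2U\succeq I/R$. Then $\Cov X\preceq RI$, the centered one-dimensional marginals are $\sqrt R$-subgaussian, and $W_2^2(\pi',\pi)\le2R\KL(\pi'\|\pi)$ for all $\pi'$. Adding $\ip{\theta,\cdot}$ to $U$ moves $\pi$ by at most $R|\theta|$ in $W_2$. Integration by parts gives $\E\nabla U(X)=0$ and $\E\ip{\nabla U(X),X}=d$, so $\E U(X)\le\min U+d$.
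\end{enumerate}

\section{Hessian-Aware Zeroth-Order Method}\label{sec:method}

A nonsmooth function has no Hessian to approximate. We ask for the following object instead.

\begin{definition}
Let $m\in\R^d$ and $A\in\R^{d\times d}$, and put $g(x)=f(m+Ax)-f^\star$. The pair $(m,A)$ is a \emph{$\Delta$-frame} if
\begin{equation}\label{eq:frame}
\E g(2\xi)\le C\Delta,\qquad
\E\sup_{g(x)\le\Delta}\ip{\xi,x}\le W:=L^{14}d,\qquad
\frac{\Delta^2}{8d}I\preceq AA^\top\preceq\frac1dI .
\end{equation}
\end{definition}

Section~\ref{sec:hess} constructs a frame. Here we fix one and work in its coordinates. Then $g$ is $4/\sqrt d$-Lipschitz. By Lemma~\ref{lem:ext} we have $|m|\le C$, so the set $\{g\le2\Delta\}$ lies in a ball of radius $C\sqrt{dP}$ about the origin.

Let $x^\star$ minimize $g$. Let $\Lambda$ be a sufficiently large fixed power of $L$, and set
\begin{equation}\label{eq:F}
\delta=\eps/\Lambda,\qquad s=\Delta/\delta,\qquad F=\frac d\delta\,g_{1/s},\qquad x^\circ=(1-1/s)x^\star .
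\end{equation}
We have $F\ge0$. Convexity gives $F(x^\circ)\le\frac d{\delta s}\E g(\xi)\le Cd$. Our task is to bring $F$ down to $\tO(d)$.

\subsection{Properties of the Estimated Gradient}\label{sec:grad}

Call a convex function $p$ \emph{$(\lambda,\sigma)$-observable} if it is $\lambda$-Lipschitz and we can observe it, up to a fixed additive constant, with fresh centered $\sigma$-subgaussian noise. For a radius $r$, call a step size $h$ \emph{admissible} if
\[
\sqrt h\,(\sigma/r+\lambda+1)\le1/L\qquad\text{and}\qquad h\lambda^2\ge d^{-20}.
\]

Draw $\xi$ and obtain observations $\hat p_\pm$ at $x\pm r\xi$. Put $Y=\sqrt{h/2}\,(\hat p_+-\hat p_-)/(2r)$, and let $[Y]$ be $Y$ clipped to $[-1,1]$. Draw a sign $\chi\in\{\pm1\}$ with conditional mean $-[Y]$. Our estimator is
\[
\Sign(p,x,r,h)=\big(\chi-(Y-[Y])\big)\,\xi .
\]
Except with negligible probability, this is just $\pm\xi$. Its noise is almost exactly the noise of a Langevin step.

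\begin{lemma}\label{lem:sign}
For admissible $h$, the vector $\zeta=\Sign(p,x,r,h)$ can be coupled with a standard Gaussian $\xi'$ so that
\[
\zeta=\xi'-\sqrt{h/2}\,\nabla p_r(x)+\eta,\qquad\E\eta=0,\qquad\E|\eta|^2\le Ch\lambda^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:sampler}
Let $r\in[1,2]$ and let $h$ be admissible. Let $q$ be a known quadratic with $I/R\preceq\nabla^2q\preceq CI$, where $R\ge1$. Put $U=p_r+q$, and let $X\sim\pi\propto e^{-U}$. From a fixed $X_0$, run
\begin{equation}\label{eq:sampler}
X_{k+1}=X_k-h\nabla q(X_k)+\sqrt{2h}\,\Sign(p,X_k,r,h)
\end{equation}
for time $t=k_0h$. Then, for every $y\in\R^d$,
\begin{align}
W_2^2(\mathrm{law}(X_{k_0}),\pi)&\le e^{-t/R}\,\E|X_0-X|^2+CR^2h(\lambda^2+d),\label{eq:W2}\\
\frac1{k_0}\sum_{k<k_0}\E U(X_k)-\min U&\le2(U(y)-\min U)+\frac{|X_0-y|^2}t+Cd .\label{eq:avg}
\end{align}
\end{lemma}

\subsection{Properties of the Mirror Map}\label{sec:mirror}

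Suppose that we know a number $\hat f$ with $|\hat f-f^\star|\le3\eps$. Put
\[
\beta=L^4W,\qquad\varphi(y)=\sum_{k=0}^L(y-2^k)_+ .
\]
Let $\mathsf n$ be the average of $\lceil P\rceil$ noise variables, divided by $\Delta$. It is a centered Gaussian of variance at most one. Our regularizer is
\begin{equation}\label{eq:Psi}
\Psi(v)=\psi_2(v)+\frac{|v|^2}{2P},\qquad
\psi(v)=\beta\,\E\,\varphi\Big(\frac{f(m+Av/2)-\hat f}\Delta+\mathsf n\Big).
\end{equation}
The function $\psi$ is convex. It is $(C\beta L\sqrt{P/d},\,C\beta L)$-observable, at $\lceil P\rceil$ queries per observation. The slightly superlinear growth of $\varphi$ will keep the samples near the sublevel set.

Let $\pi_\theta\propto\exp(\ip{\theta,v}-\Psi(v))$, and let $\mu_0(\theta)$ be its mean. To \emph{sample at $\theta$} means to run \eqref{eq:sampler} for this target from $0$, for time $PL$, with step size $(\beta L^3)^{-2}$. For a large constant $C_0$, define
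\begin{gather*}
\Phi_0(\theta)=\log\int e^{\ip{\theta,v-x^\circ}-\Psi(v)}dv+C_0\beta L,\\
\Phi(G)=\E\Phi_0(G+Z),\qquad\mu(G)=\E\mu_0(G+Z).
\end{gather*}
The mirror map is $\mu$, and $\nabla\Phi=\mu-x^\circ$. We write
\[
D(G,G')=\Phi(G)-\Phi(G')-\ip{\nabla\Phi(G'),G-G'}.
\]

\begin{lemma}\label{lem:mirror}
There is $\kappa\le CL^{-4}$ such that the following hold for all $G,G',\theta\in\R^d$.
\begin{enumerate}[(a)]
\item $\Phi>0$ and $\E\Phi(\xi)=\tO(d)$. If $V\sim\pi_{G+Z}$, then $\E|V-x^\circ|^2\le8P\Phi(G)$.
\item $\tr\nabla^2\Phi(G)\le\kappa\Phi(G)$, and $\E\Phi(G+r\xi)\le e^{\kappa r^2/2}\Phi(G)$ for all $r$.
\item $|\mu(G)-\mu(G')|^2\le2PD(G,G')$. If $V'\sim\pi_{G'+Z}$, then
\[
\E|V'-\mu_0(G+Z)|^2\le4PD(G,G')+2\kappa\Phi(G).
\]
\item Sampling at $\theta$ takes $\tO(d^2P^2)$ queries, of expected average loss at most $C\Delta\Phi_0(\theta)/\beta$. The squared $W_2$ distance from the output to $\pi_\theta$ is at most $Cd+d^{-50}|\theta|^2$.
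\end{enumerate}
\end{lemma}

\subsection{Convergence}\label{sec:conv}

Let $T=2^{10}$ and $\tau_j=T2^{-j}$. Let $J$ be the least integer with $P\tau_J\le L^{-4}$. Then $J\le L$ and $2^J=\tO(P)$. For $0\le j\le J$, define the anchor times and weights
\[
a_j(t)=\tau_j\lfloor t/\tau_j\rfloor,\qquad\rho_j(t)=1-\frac{t-a_j(t)}{\tau_j}.
\]
Let $h$ be the largest number of the form $T2^{-k}$ that is at most $(\delta/(dsL^2))^2$.

\begin{algorithm}[t]
\caption{Descent in a frame}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} a $\Delta$-frame, the estimate $\hat f$, and a point $y$ with $g(y)\le2\eps$.
\STATE Set $X_0=(1-1/s)y+\xi/s$ and $\hat G_0=\xi'$.
\FOR{$t=0,h,2h,\dots,T-h$}
\IF{$t=0$}
\STATE Average $2^J$ samples, each at $\hat G_0+Z$ with a fresh $Z$. Assign the result to $\hat\mu_0,\dots,\hat\mu_J$.
\ELSIF{$t$ is an odd multiple of $\tau_j$ for some $1\le j\le J$}
\STATE Repeat $2^{J-j}$ times: draw a fresh $Z$, sample $V$ at $\hat G_t+Z$, and sample $V'$ at $\hat G_{t-\tau_j}+Z$.
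\STATE Add the average of $V-V'$ to $\hat\mu_{j-1}$. Assign the result to $\hat\mu_j,\dots,\hat\mu_J$.
\ENDIF
\STATE Set $\hat v_t=\hat\mu_J+\sum_{j=0}^J\rho_j(t)(\hat\mu_J-\hat\mu_j)$.
\STATE Draw independent copies $\zeta,\zeta'$ of $\Sign(\frac d\delta g,X_t,1/s,h)$.
\STATE Update $X_{t+h}=X_t+h(\hat v_t-X_t)+\sqrt{2h}\,\zeta$ and $\hat G_{t+h}=\hat G_t+\sqrt{2h}\,\zeta'$.
\ENDFOR
\STATE {\bf Return:} the average of the points $X_t$, $t<T$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} imitates the diffusion
\begin{gather}
dx_t=(v_t-x_t-\nabla F(x_t))\,dt+\sqrt2\,dB_t,\qquad dG_t=-\nabla F(x_t)\,dt+\sqrt2\,dB'_t,\notag\\
v_t=\mu(G_t)+\sum_{j=0}^J\rho_j(t)\big(\mu(G_t)-\mu(G_{a_j(t)})\big).\label{eq:v}
\end{gather}
The sum in \eqref{eq:v} damps oscillations on every time scale. As a result the mirror map moves little between anchors, so its increments can be estimated from few samples.

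A direct use of It\^o's formula would charge us for the Laplacian of $F$, which is far too large. The next lemma avoids this term. It charges errors in the velocity only through their mean square. It charges the use of past information through correlation with Gaussian noise.

\begin{lemma}\label{lem:entropy}
Let $B,B'$ be independent Brownian motions in a filtration $(\mathcal F_u)$, and let
\[
dx_u=\alpha_u\,du+\sqrt2\,dB_u,\qquad dG_u=\alpha'_u\,du+\sqrt2\,dB'_u .
\]
Assume that the drifts are adapted and constant on the intervals of a uniform grid. Assume that the drifts and $(x_0,G_0)$ have moments of all orders, and that $H(x_0,G_0)$ is finite. Fix $t$ in a dyadic refinement of the grid, and let
\[
v_u=\Theta(u,G_u)+\sum_i\mathbf 1\{u\ge a_i\}\,\omega_i((u,t])\,w_i .
\]
Here $\Theta$ is deterministic, uniformly Lipschitz in $G$ and piecewise continuous in $u$. The sum is finite, $a_i$ is a grid point, $\omega_i$ is a finite measure on $(a_i,t]$, and $w_i$ is $\mathcal F_{a_i}$-measurable with moments of all orders.

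Suppose that $\gamma_i$ are continuous functions such that
\[
\sqrt{(u-a_i)/2}\;\E\ip{w_i,\zeta}\le\gamma_i(u)
\]
for all $u\in(a_i,t]$ and every standard Gaussian vector $\zeta$ independent of $G_u$. Put
\[
e_u=\alpha_u+\nabla F(x_u)+x_u-v_u,\qquad b_u=\alpha'_u+\nabla F(x_u).
\]
Then
\begin{multline*}
\E F(x_t)-\E F(x_0)\le H(x_t,G_t)-H(x_0,G_0)+td+\sum_i\int\gamma_i\,d\omega_i\\
+\E\int_0^t\Big(\ip{\nabla F(x_u),v_u-x_u}+\frac{|e_u|^2+|b_u|^2}4\Big)du .
\end{multline*}
\end{lemma}

\begin{theorem}\label{thm:run}
The output of Algorithm~\ref{alg:main} has expected loss at most $\eps/200$. The number of queries and their expected total loss are, respectively,
\[
\tO\Big(\frac{d^2\Delta^2}{\eps^4}+\frac{d^2}{\Delta^6}\Big)
\qquad\text{and}\qquad
\tO\Big(\frac{d^2\Delta^2}{\eps^3}+\frac{d^2}{\Delta^5}\Big).
\]
\end{theorem}

\subsection{Query Complexity Analysis}\label{sec:query}

The full method halves the target accuracy in phases. In each phase it repeatedly builds a frame and runs Algorithm~\ref{alg:main}, and it keeps the best output. It uses polynomially many arithmetic operations.

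\begin{theorem}\label{thm:query}
For $d^{-2/3}\le\eps\le d^{-1/4}$,
\[
N^\star(d,\eps)=\tO\Big(\frac{d^{5/2}}{\eps^2}+\frac{d^2}{\eps^3}\Big).
\]
In particular, \eqref{eq:mainN} holds.
\end{theorem}

\begin{theorem}\label{thm:regret}
For $d^{10/3}\le n\le d^{40/9}$,
\[
R^\star(d,n)=\tO\big(d^{4/3}\sqrt n+d^{7/11}n^{15/22}\big).
\]
In particular, \eqref{eq:mainR} holds.
\end{theorem}

\section{Structured Hessian Approximation}\label{sec:hess}

It remains to find a frame. Given a current matrix $A$, define
\[
U(x)=\frac d\Delta\,\E\big[f(A(x+\xi))-f^\star\big]+d|Ax|^2 .
\]
Let $X\sim\pi\propto e^{-U}$, let $\nu=4L^{16}$, and put
\[
Y=X+\sqrt\nu\,\xi,\qquad\mathsf J=\frac1\nu\,\E\Cov(X\mid Y).
\]
By (F4), $0\preceq\mathsf J\preceq I$. The matrix $(I-\mathsf J)/\nu$ is the average Hessian of the negative log-density of $Y$, which is a smoothed version of $U$. Thus $\mathsf J$ marks the directions of low curvature. Algorithm~\ref{alg:frame} stretches the search distribution along them.

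\begin{algorithm}[t]
\caption{Sampling-based Hessian approximation}\label{alg:frame}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\Delta$. Set $A=(\Delta/\sqrt d)I$.
\FOR{$L$ iterations}
\STATE Draw $L^{20}$ approximate samples $X$ from $\pi$.
\STATE For each $X$, repeat $d$ times: draw $Y=X+\sqrt\nu\,\xi$, then draw two approximate samples $V,V'$ from the density proportional to $\exp(-U(x)-|x-Y|^2/2\nu)$.
\STATE Let $\hat{\mathsf J}$ be the average of $(V-V')(V-V')^\top/2\nu$.
\STATE Replace $A$ by $AM$, where $M=\big((1-3L^{-2})^2I+\tfrac12L^2\hat{\mathsf J}^2\big)^{1/2}$.
\ENDFOR
\STATE Draw one more approximate sample $X$ from $\pi$. {\bf Return:} $(AX,A/2)$.
\end{algorithmic}
\end{algorithm}

All samples come from \eqref{eq:sampler}. Put $h_0=L^{-21}(\Delta/d)^2$. Runs for $\pi$ start at $0$, use step size $h_0P/d$, and last for time $PL$. The runs in line 4 start at $X$, use step size $h_0$, and last for time $\nu L$.

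\begin{theorem}\label{thm:frame}
Algorithm~\ref{alg:frame} makes $\tO(d^3/\Delta^2)$ queries. With probability at least $0.9$, it returns a $\Delta$-frame and its total loss is $\tO(d^3/\Delta)$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

In high dimension, the complexity of noisy zeroth-order convex optimization is determined by one trade-off: the cost of learning curvature against the cost of descending without it. An optimal method learns curvature only down to accuracy $d^{1/4}\eps$, or $d^{1/3}\eps$ when regret is the criterion.

Our range of optimality ends where the mirror map becomes more expensive than the frame. We draw $\tO(P)$ samples, and each needs time $\tO(P)$, so this happens at $P=\sqrt d$. A cheaper way to follow the mirror map would extend the range. Whether \eqref{eq:lower} is tight at every accuracy remains open.

\appendix

\section{Proof of Lemma~\ref{lem:ext}}

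On $\Ball$, $f$ is a supremum of affine functions with slopes $|w|\le1$. So it suffices to prove convexity for $f=\ip{w,\cdot}$.

At a point with $r=|x|>1$, split the Hessian of the extension into radial and tangential parts. The radial entry is $2/r^3$. The mixed block has norm at most $1/r^2$. The tangential block is at least $((3-r^{-2})/r-r^{-2})I\succeq I/r$. Hence the Hessian is positive semidefinite. Across the unit sphere the radial derivative jumps upward, from $\ip{w,x}\le1$ to $2$. This proves convexity.

The other two claims hold because the derivative of $3r+1/r-4$ lies in $[2,3]$ for $r\ge1$.\qed

\section{Proofs for Sections~\ref{sec:grad} and~\ref{sec:mirror}}

\subsection{Proof of Lemma~\ref{lem:sign}}

We have $\E\zeta=-\E[Y\xi]=-\sqrt{h/2}\,\nabla p_r(x)$. The function $\xi\mapsto\E[Y\mid\xi]$ is odd and $\sqrt{h/2}\,\lambda$-Lipschitz, so its second moment is at most $h\lambda^2/2$. By admissibility, $Y$ is $(C/L)$-subgaussian. Hence
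\[
\E\big[(Y-[Y])^2(1+|\xi|^2)\big]\le d^{-20}\le h\lambda^2 .
\]

Let $k(\xi)=\E[\,[Y]\mid\xi]$, so that $\E k(\xi)^2\le Ch\lambda^2$. The density of $\chi\xi$ relative to the standard Gaussian is $1-(k(z)-k(-z))/2$. Its chi-square divergence, and hence its relative entropy, is at most $Ch\lambda^2$. By (F4) there is a coupling with $\E|\chi\xi-\xi'|^2\le Ch\lambda^2$. Therefore $\E|\zeta-\xi'|^2\le Ch\lambda^2$. Take $\eta=\zeta-\xi'-\E\zeta$.\qed

\subsection{Proof of Lemma~\ref{lem:sampler}}

Apply Lemma~\ref{lem:sign} conditionally at each step. This gives
\[
X_{k+1}=X_k-h\nabla U(X_k)+\sqrt{2h}\,(\xi'_k+\eta_k).
\]
Let $\tilde X$ be the stationary solution of $d\tilde X=-\nabla U(\tilde X)\,du+\sqrt2\,dB$, where $B$ has grid increments $\sqrt h\,\xi'_k$. By reversibility and the spectral theorem,
\[
\E|\nabla U(\tilde X_u)-\nabla U(\tilde X_0)|^2\le2u\,\E\|\nabla^2U(X)\|_F^2\le Cu(\lambda^2+d).
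\]
So over one step, $\tilde X$ differs from its Euler update by a vector of mean square at most $Ch^3(\lambda^2+d)$.

Since $h\|\nabla^2U\|\le1/2$, the map $x\mapsto x-h\nabla U(x)$ contracts by the factor $1-h/R$. Put $z_k=\E|X_k-\tilde X_{kh}|^2$. As $\eta_k$ is conditionally centered,
\begin{align*}
z_{k+1}&\le(1+h/R)\big((1-h/R)^2z_k+Ch^2\lambda^2\big)+(1+R/h)\,Ch^3(\lambda^2+d)\\
&\le(1-h/R)z_k+CRh^2(\lambda^2+d).
\end{align*}
This proves \eqref{eq:W2}.

Smoothness gives $h|\nabla U|^2\le U-\min U$. With convexity, this yields
\[
\E|X_{k+1}-y|^2\le\E|X_k-y|^2-2h\,\E[U(X_k)-U(y)]+h\,\E[U(X_k)-\min U]+Chd .
\]
Summing over $k$ proves \eqref{eq:avg}.\qed

\subsection{Proof of Lemma~\ref{lem:mirror}}

Write $u=g/\Delta$, and define
\[
U_\theta(v)=\Psi(v)-\ip{\theta,v-x^\circ},\qquad
Q(v)=\beta\,\E u(v/2+\xi)+\frac{|v-x^\circ|^2}{8P}.
\]

\emph{Step 1: the potential controls $Q$.}
Let $y_v=u(v/2+\xi)+(f^\star-\hat f)/\Delta+\mathsf n$, so that $\psi_2(v)=\beta\E\varphi(y_v)$. By \eqref{eq:frame} and convexity, $\E u(x^\circ/2+\xi)\le C$. Since $u$ is $4$-Lipschitz, it follows that $\E y_v^2\le C(1+|v-x^\circ|^2)$. In particular $\Psi(x^\circ)\le C\beta L$.

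The function $\varphi$ is nondecreasing and $(L+1)$-Lipschitz. Its defining sum telescopes:
\[
\varphi(y)-2\varphi(y/2)=(y-1)_+-(y-2^{L+1})_+\ge y-1-2^{-L}y^2 .
\]
Put $v'=(v+x^\circ)/2$. Then $y_{v'}\le(y_v+y_{x^\circ})/2$, so $2\varphi(y_{v'})\le2\varphi(y_v/2)+(L+1)|y_{x^\circ}|$. Also
\[
\frac{|v|^2}{2P}-\frac{|v'|^2}P=\frac{|v-x^\circ|^2-2|x^\circ|^2}{4P}.
\]
Using $2^L\ge d^{69}$ and $|x^\circ|^2\le CdP$, we obtain $Q(v)\le\Psi(v)-2\Psi(v')+C\beta L$. The linear part of $U_\theta$ cancels in this combination. Therefore
\begin{equation}\label{eq:Q}
Q(v)\le U_\theta(v)-2\min U_\theta+C\beta L .
\end{equation}

Since $I/P\preceq\nabla^2\Psi\preceq d^3I$, we have $|\log\int e^{-U_\theta}+\min U_\theta|\le CdL$. Combining this with (F4) and \eqref{eq:Q}, for large $C_0$ we get
\begin{equation}\label{eq:Phi0}
\Phi_0(\theta)\ge\beta+\E_{\pi_\theta}Q,\qquad
\Phi_0(\theta)\ge\beta L-\min U_\theta,\qquad
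\Phi_0(0)\le C\beta L .
\end{equation}

\emph{Step 2: the width controls the Laplacian.}
Let $S\ge0$ be the support function of $\{g\le\Delta\}-x^\star$. By convexity,
\[
\ip{z,v-2x^\star}\le2(1+u(v/2))\,S(z)\qquad\text{for all }z,v.
\]
The function $S$ is $C\sqrt{dP}$-Lipschitz and $\E S(Z)\le W$. So $\E(S(Z)-2W)_+^2\le d^{-20}$. Also $1+u(v/2)\le C(1+|v-x^\circ|)$. Thus any random vector $V$, however it depends on $Z$, satisfies
\[
\E\ip{Z,V}\le4W\,\E[1+u(V/2)]+Cd^{-10}\big(1+\E|V-x^\circ|^2\big)^{1/2}\le\kappa\,(\beta+\E Q(V)),
\]
where $\kappa=CW/\beta$.

Apply this to $V\sim\pi_{G+rZ}$ and use \eqref{eq:Phi0}. The function $k(r)=\E\Phi_0(G+rZ)$ then satisfies $k'\le\kappa k$. Gaussian integration by parts gives $k'(1)=\tr\nabla^2\Phi(G)$, and $\E\Phi(G+r\xi)=k(\sqrt{1+r^2})$. This proves (b). Taking $G=0$ gives $\E\Phi(\xi)\le e^{2\kappa}\Phi_0(0)$, so (a) follows from \eqref{eq:Phi0}.

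\emph{Step 3: transport.}
Direct calculation gives $\E\KL(\pi_{G'+Z}\|\pi_{G+Z})=D(G,G')$. By (F4),
\[
\E W_2^2(\pi_{G'+Z},\pi_{G+Z})\le2PD(G,G').
\]
Since $\E\tr\Cov(\pi_{G+Z})=\tr\nabla^2\Phi(G)$, part (c) follows from the triangle inequality and (b).

\emph{Step 4: the sampler.}
The step size $(\beta L^3)^{-2}$ is admissible. There are $\tO(Pd^2)$ steps, each with $2\lceil P\rceil$ queries. By strong convexity, $\E_{\pi_\theta}|V|^2\le CP^2(|\theta|^2+\tO(dP))$. The second term of \eqref{eq:W2} is at most $CP^3/d\le Cd$. This gives the stated accuracy.

A query made at the iterate $v$ has expected loss $\Delta\,\E u(v/2+\xi)\le\Delta Q(v)/\beta$. Apply \eqref{eq:avg} with $y=x^\circ$, and then \eqref{eq:Q} and \eqref{eq:Phi0}. The average of $\E Q$ along the run is at most $C\Phi_0(\theta)$. This proves (d).\qed

\section{Proofs for Section~\ref{sec:conv}}

\subsection{Proof of Lemma~\ref{lem:entropy}}

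Sample the path at the times $u_k=k\ell$, $0\le k\le n=t/\ell$, where $\ell\to0$ along dyadic refinements of the grid. We index all quantities by $k$. Let $\mathfrak h$ be the entropy of $N(0,2\ell I)$. We compute the entropy of the sampled path in both directions of time.

\emph{Forward.} Given $\mathcal F_{u_k}$, the next increment is Gaussian with covariance $2\ell I_{2d}$. Conditioning reduces entropy, so
\begin{equation}\label{eq:forward}
H(\text{path})\ge H(x_0,G_0)+2n\mathfrak h .
\end{equation}

\emph{Backward.} Let $\mathcal G_k$ be generated by $(x_i,G_i)_{i>k}$. Then
\begin{equation}\label{eq:backward}
H(\text{path})=H(x_n,G_n)+\sum_{k<n}\big[H(G_k\mid\mathcal G_k)+H(x_k\mid G_k,\mathcal G_k)\big].
\end{equation}
The vector $G_{k+1}+\ell\nabla F(x_{k+1})$ is $\mathcal G_k$-measurable. Its mean square distance from $G_k$ is $2\ell d+\ell^2\E|\alpha'_k+\nabla F(x_{k+1})|^2$, because $B'$ is independent of $B$. The Gaussian maximizes entropy for a given second moment. Hence
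\begin{equation}\label{eq:HG}
H(G_k\mid\mathcal G_k)\le\mathfrak h+\tfrac\ell4\E|b_k|^2+o(\ell).
\end{equation}

Put $Y_k=(x_{k+1}-x_k)/\sqrt{2\ell}$. Conditionally on $(G_k,\mathcal G_k)$, let $\zeta_k$ be the image of $Y_k$ under the optimal transport map to $N(0,I)$. Expanding the transport inequality in (F4) for the standard Gaussian gives
\begin{equation}\label{eq:Hx}
H(x_k\mid G_k,\mathcal G_k)\le\mathfrak h+\E\ip{Y_k,\zeta_k}-d .
\end{equation}
The vector $\zeta_k$ is standard Gaussian and independent of $(G_k,\mathcal G_k)$. All $\zeta_i$ with $i>k$ are $\mathcal G_k$-measurable. So for $i<k$, the sum $\zeta_i+\dots+\zeta_{k-1}$ has law $N(0,(k-i)I)$ and is independent of $G_k$.

\emph{Estimating \eqref{eq:Hx}.} Let $q_k=\sqrt{\ell/2}\,\nabla F(x_k)$ and $z_k=\sqrt{\ell/2}\,(v_k-x_k)$. Since $q_{k+1}$ is independent of $\zeta_k$,
\[
\E\ip{Y_k-z_k,\zeta_k}=\E\ip{Y_k-z_k-q_{k+1},\zeta_k}\le\tfrac12\E|Y_k-z_k-q_{k+1}|^2+\tfrac d2 .
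\]
The forward equation gives $d=\E|Y_k-z_k+q_k|^2-\frac\ell2\E|e_k|^2$. Therefore
\[
\E\ip{Y_k,\zeta_k}-d\le\E\Big[\ip{z_k,\zeta_k}-\ip{Y_k-z_k,q_k+q_{k+1}}+\frac{|q_{k+1}|^2-|q_k|^2}2+\frac\ell4|e_k|^2\Big].
\]
By the trapezoid rule, $\ip{Y_k,q_k+q_{k+1}}=F(x_{k+1})-F(x_k)+O(|x_{k+1}-x_k|^3)$. Also $\E\ip{z_k,q_k+q_{k+1}}=\ell\,\E\ip{\nabla F(x_k),v_k-x_k}+o(\ell)$. The terms $|q_k|^2$ telescope to $o(1)$.

It remains to bound $\sum_k\E\ip{z_k,\zeta_k}$. There are three contributions.
\begin{itemize}
\item The term $\Theta(u_k,G_k)$ contributes zero, by independence.
\item The term $-x_k$ contributes $\sqrt{\ell/2}\,\E\ip{x_{k+1}-x_k,\zeta_k}\le\ell d+o(\ell)$ at each step.
\item Write $\bar u$ for $u$ rounded up to the mesh. The term with $w_i$ contributes
\[
\int\sqrt{\ell/2}\;\E\Big\langle w_i,\sum_{a_i\le u_k<\bar u}\zeta_k\Big\rangle\,\omega_i(du)\le\int\gamma_i(\bar u)\,\omega_i(du).
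\]
\end{itemize}
Insert these estimates and \eqref{eq:HG} into \eqref{eq:backward}, compare with \eqref{eq:forward}, and let $\ell\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:run}}

In Steps 1--3, the factors hidden by $\tO$ do not depend on $\Lambda$. We use only $d^{-2}\le\delta\le\Delta/2$.

\emph{Step 1: a nearby diffusion.}
The function $\frac d\delta g$ is $(\lambda,d/\delta)$-observable with $\lambda=4\sqrt d/\delta$, and $h$ is admissible for the radius $1/s$. Put $\Gamma=s\lambda$, so that $\|\nabla^2F\|\le\Gamma$. From the definitions,
\begin{equation}\label{eq:scales}
\Gamma\ge P,\qquad\Gamma^2h\le1/d,\qquad h\lambda^2\le1/d,\qquad\Gamma h\lambda^2\le C .
\end{equation}

By Lemma~\ref{lem:sign}, $\E|\hat G_t|^2\le C\lambda^2$. Step 4 of the previous appendix then shows that each sample has second moment $\tO(P^2\lambda^2)$. The same bound follows for $\hat v_t$ and $X_t$. All these variables have moments of all orders.

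Let $\eta_t,\eta'_t$ be the errors that Lemma~\ref{lem:sign} assigns to $\zeta,\zeta'$ at time $t$. Define $o_0=0$ and
\[
o_{t+h}=(1-\Gamma h)o_t+\sqrt{2h}\,\eta_t .
\]
Define $o'_t$ in the same way from $\eta'_t$. The errors are martingale differences. So \eqref{eq:scales} gives
\[
\E|o_t|^2+\E|o'_t|^2\le Ch\lambda^2/\Gamma\le C/\Gamma^2 .
\]
At grid times put $x_t=X_t-o_t$ and $G_t=\hat G_t-o'_t$. These processes have exactly Gaussian noise. Their drifts are
\[
\alpha_t=\hat v_t-X_t-\nabla F(X_t)+\Gamma o_t,\qquad\alpha'_t=-\nabla F(X_t)+\Gamma o'_t .
\]
Interpolate the noise by Brownian bridges. The result has the form required by Lemma~\ref{lem:entropy}.

Let $\underline t$ be $t$ rounded down to the grid. By \eqref{eq:scales},
\begin{equation}\label{eq:close}
\E|x_t-X_{\underline t}|^2\le C/\Gamma^2+Chd+\tO(h^2P^2\lambda^2)\le C/\Gamma^2 .
\end{equation}
Define $v_t$ by \eqref{eq:v}. The errors in Lemma~\ref{lem:entropy} then satisfy
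\begin{equation}\label{eq:eb}
\E|b_t|^2\le C,\qquad\E|e_t|^2\le2\E|\hat v_{\underline t}-v_t|^2+C .
\end{equation}
All second moments are at most $d^{10}$, and the initial state is Gaussian with covariance at least $s^{-2}I$. Hence $H(x_t,G_t)-H(x_0,G_0)\le CdL$.

\emph{Step 2: the error in the mirror map.}
Write
\[
D_j(t)=\E D(G_t,G_{a_j(t)}),\qquad
\mathcal D(t)=\sum_{j=0}^J\frac{D_j(t)}{\tau_j},\qquad
\mathcal M=\sup_{t\le T}\E\Phi(G_t)<\infty .
\]
By Lemma~\ref{lem:mirror}(d) and (F4), a sample at $\hat G_a+Z$ can be coupled to an exact sample from $\pi_{G_a+Z}$. The mean square error is at most $Cd+CP^2/\Gamma^2\le Cd$. We make these couplings independently, given the past.

Consider a batch at level $j$, with anchors $a=a_j(t)$ and $a'=a_{j-1}(t)$. Given the past, its exact differences are independent with mean $\mu(G_a)-\mu(G_{a'})$. By Lemma~\ref{lem:mirror}(c), the conditional second moment of each is at most
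\[
8P\,D(G,G_a)+8P\,D(G,G_{a'})+8\kappa\Phi(G)
\]
for \emph{every} $G$. We may therefore put $G=G_t$ before taking expectations.

The batch has $\tau_j/\tau_J$ terms. So its average has mean square error at most
\[
CP\tau_J\Big(\frac{D_j(t)}{\tau_j}+\frac{D_{j-1}(t)}{\tau_{j-1}}\Big)+C2^{j-J}\kappa\mathcal M+Cd .
\]
By Lemma~\ref{lem:mirror}(a), the initial batch has mean square error $\tO(d)$. At time $t$, the estimate $\hat\mu_j$ is a sum of at most one batch per level, and the batch means telescope to $\mu(G_{a_j(t)})$. Thus
\[
\E|\hat\mu_j-\mu(G_{a_j(t)})|^2\le CL\big(P\tau_J\mathcal D(t)+\kappa\mathcal M\big)+\tO(d).
\]

Lemma~\ref{lem:mirror}(c) also gives $\E|\mu(G_t)-\mu(G_{a_J(t)})|^2\le2P\tau_J\mathcal D(t)$. Replacing $\rho_j(t)$ by $\rho_j(\underline t)$ costs $\tO(h^2\tau_J^{-2}P^2\lambda^2)=\tO(1)$ in mean square. The coefficients in \eqref{eq:v} have total size $O(L)$. Since $P\tau_J$ and $\kappa$ are $O(L^{-4})$, we conclude from \eqref{eq:eb} that
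\begin{equation}\label{eq:e}
\E|e_t|^2\le\frac CL\big(\mathcal D(t)+\mathcal M\big)+\tO(d).
\end{equation}

\emph{Step 3: the energy balance.}
Fix a dyadic $t\le T$. In Lemma~\ref{lem:entropy} take $\Theta(u,G)=(1+\sum_j\rho_j(u))\mu(G)$. Each interval $[a,a+\tau_j)$ of level $j$ with $a<t$ supplies one term, with $w=-\mu(G_a)$. Its measure $\omega$ has density $1/\tau_j$ on $(a,\min\{a+\tau_j,t\}]$. If $t<a+\tau_j$, it also has an atom of mass $\rho_j(t)$ at $t$.

For all $G,G',z$, convexity of $\Phi$ gives
\[
\ip{z,\mu(G')-\mu(G)}\le D(G,G')+D(G+z,G).
\]
Let $\zeta$ be standard Gaussian and independent of $G_u$, where $a<u\le a+\tau_j$. Apply this inequality with $G=G_u$, $G'=G_a$ and $z=-4\sqrt{(u-a)/2}\,\zeta$. By Lemma~\ref{lem:mirror}(b),
\[
\sqrt{(u-a)/2}\;\E\ip{w,\zeta}\le\tfrac14\E D(G_u,G_a)+2\kappa\tau_j\mathcal M .
\]
The same argument applies for larger $u$ with $u-a$ in place of $\tau_j$, but $\omega$ has no mass there. Put
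\[
\mathcal I(t)=\sum_j\rho_j(t)D_j(t)+\int_0^t\mathcal D(u)\,du .
\]
Lemma~\ref{lem:entropy} and \eqref{eq:e} now give
\begin{equation}\label{eq:one}
\E F(x_t)\le\E F(x_0)+\E\int_0^t\ip{\nabla F(x_u),v_u-x_u}\,du+\Big(\frac14+\frac CL\Big)\mathcal I(t)+\frac CL\mathcal M+\tO(d).
\end{equation}

Next consider the process $\Phi(G_u)+\sum_j\rho_j(u)D(G_u,G_{a_j(u)})$. It is continuous at the anchors, since $\rho_j$ vanishes just before an anchor and $D$ vanishes at it. It\^o's formula and Lemma~\ref{lem:mirror}(a,b) give
\begin{equation}\label{eq:two}
\E\Phi(G_t)+\mathcal I(t)\le\E\int_0^t\ip{v_u-x^\circ,\,b_u-\nabla F(x_u)}\,du+(J+2)T\kappa\mathcal M+\tO(d).
\end{equation}
By Lemma~\ref{lem:mirror}(a,c), \eqref{eq:eb} and Young's inequality,
\[
\E\ip{v_u-x^\circ,b_u}\le\mathcal M/L+\mathcal D(u)/4+\tO(P).
\]

Add \eqref{eq:one} and \eqref{eq:two}. The terms $\ip{\nabla F,v_u}$ cancel, and the terms in $\mathcal I(t)$ are absorbed on the left. Use $F\ge0$ and $\ip{\nabla F(x),x-x^\circ}\ge F(x)-Cd$. The result is
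\[
\E\Phi(G_t)+\int_0^t\E F(x_u)\,du\le\E F(x_0)+\tO(d)+\mathcal M/2 .
\]
By continuity this holds for all $t\le T$. Taking the supremum over $t$ gives
\begin{equation}\label{eq:final}
\max\Big\{\mathcal M,\ \int_0^T\E F(x_u)\,du\Big\}\le2\E F(x_0)+\tO(d).
\end{equation}

\emph{Step 4: accuracy and cost.}
By convexity and \eqref{eq:frame},
\[
\E F(x_0)\le\frac d\delta\Big(g(y)+\frac1s\,\E g(\sqrt2\,\xi)\Big)\le\frac{2d\eps}\delta+Cd .
\]
By \eqref{eq:close}, $\E|F(X_{\underline t})-F(x_t)|\le C$. So \eqref{eq:final} bounds the time average of $\E g_{1/s}(X_t)$ by $4\eps/T+\tO(\delta)$. We choose $\Lambda$ to make this at most $\eps/200$. This average is the expected loss per query in line 11. By Jensen's inequality it also bounds the expected loss of the output. Line 11 makes $4T/h=\tO(d^2\Delta^2/\eps^4)$ queries in all.

The algorithm draws $O(J2^J)=\tO(P)$ samples, which take $\tO(d^2P^3)$ queries. With $\Lambda$ fixed, \eqref{eq:final} gives $\mathcal M=\tO(d)$. Since $\nabla^2\Phi\preceq PI$ and $|\nabla\Phi|^2\le8P\Phi$, we have
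\[
\E\Phi(\hat G_t)\le2\mathcal M+CP\,\E|o'_t|^2=\tO(d).
\]
By Lemma~\ref{lem:mirror}(d), these queries have expected average loss $\tO(\Delta)$.\qed

\section{Proof of Theorems~\ref{thm:query} and~\ref{thm:regret}}

\emph{One phase.}
Suppose that we hold a point $y\in\Ball$ of loss at most $2\eps$. We estimate $f(y)$ to within $\eps$ with $\tO(\eps^{-2})$ queries, and this gives $\hat f$. A \emph{trial} runs Algorithm~\ref{alg:frame} and then Algorithm~\ref{alg:main}, and projects the output onto $\Ball$. Define
\begin{equation}\label{eq:phase}
\mathcal N=\tO\Big(\frac{d^2\Delta^2}{\eps^4}+\frac{d^3}{\Delta^2}+\frac{d^2}{\Delta^6}\Big),\qquad
\mathcal L=\tO\Big(\frac{d^2\Delta^2}{\eps^3}+\frac{d^3}\Delta+\frac{d^2}{\Delta^5}\Big).
\end{equation}
By Theorems~\ref{thm:run} and~\ref{thm:frame}, a trial makes at most $\mathcal N$ queries. By Markov's inequality, with probability at least $3/4$ its output has loss at most $\eps/2$ and its total loss is at most $\mathcal L$.

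To control the other trials, we monitor the running sum of the observations minus $\hat f$. With probability $1-d^{-20}$, this sum stays within $3\eps\mathcal N+C\sqrt{\mathcal NL}$ of the accumulated loss. After enlarging its logarithmic factor, $\mathcal L$ exceeds this quantity. We abort a trial when the sum exceeds $2\mathcal L$. On this event a successful trial is never aborted, and every trial incurs regret at most $3\mathcal L+2$ on the ball.

Run $L$ trials. Estimate the value of each output to within $\eps/4$, and keep the best. These estimates take $\tO(\eps^{-2})\le\tO(d^2)$ queries. With probability at least $1-d^{-15}$, the phase returns a point of loss at most $\eps$ and has regret $\tO(\mathcal L)$. It always makes $\tO(\mathcal N)$ queries.

\emph{All phases.}
Start from $y=0$, whose loss is at most $1$. Run $O(L)$ phases, with targets $\eps'\le1$ that halve down to $\eps$. The total failure probability is at most $d^{-14}$. Its contribution to the expected loss and to the regret is negligible. (For $N^\star$, run the last phase with target $\eps/2$ and the same $\Delta$ as for $\eps$.)

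For Theorem~\ref{thm:query}, choose $\Delta=\min\{1,\max\{d^{1/4}\eps',\sqrt{\eps'}\}\}\ge d^{-1/3}$. By \eqref{eq:phase}, each phase takes
\[
\tO\big(d^3+d^{5/2}/\eps^2+d^2/\eps^3\big)
\]
queries. The second term dominates the first because $\eps\le d^{-1/4}$. It dominates the third when $\eps\ge d^{-1/2}$.

For Theorem~\ref{thm:regret}, choose
\[
\eps=\max\{d^{4/3}n^{-1/2},\ (d^2/n)^{7/22}\},\qquad
\Delta=\min\{1,\max\{d^{1/3}\eps',(\eps')^{3/7}\}\}.
\]
Then $d^{-7/9}\le\eps\le d^{-1/3}$ and $\Delta\ge d^{-1/3}$. After the last phase, play its output until the horizon. If the horizon comes earlier, stop there. The regret is at most
\[
\tO\big(d^3+d^{8/3}/\eps+d^2\eps^{-15/7}\big)+n\eps=\tO\big(d^{4/3}\sqrt n+d^{7/11}n^{15/22}\big).
\]
The first term on the right dominates when $n\le d^{23/6}$.

Finally, \eqref{eq:mainN} and \eqref{eq:mainR} follow by combining these bounds with \eqref{eq:lower} and the upper bounds of \cite{FKM}.\qed

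\section{Proof of Theorem~\ref{thm:frame}}

For the current $A$, put $\bar f(x)=f(Ax)-f^\star$ and $K=\{\bar f\le\Delta\}$. For a matrix $N$, define
\[
\mathfrak f(N)=\min_y\E\bar f(y+2N\xi),\qquad\mathfrak w(N)=\E\sup_{x\in K}\ip{N\xi,x}.
\]
By (F1), both are monotone in $NN^\top$. Also $\mathfrak w$ is subadditive and positively homogeneous. Replacing $A$ by $AM$ turns $\mathfrak f(I)$ into $\mathfrak f(M)$ and $\mathfrak w(I)$ into $\mathfrak w(M^{-1})$. Initially $\mathfrak f(I)\le8\Delta$ and $\mathfrak w(I)\le2d/\Delta$.

We will maintain
\begin{equation}\label{eq:inv}
\mathfrak f(I)\le9\Delta,\qquad\frac{\Delta^2}{2d}I\preceq AA^\top\preceq\frac2dI .
\end{equation}
Let $y_0$ attain $\mathfrak f(I)$. Under \eqref{eq:inv}, Lemma~\ref{lem:ext} gives $|Ay_0|\le6$. So by (F4),
\begin{equation}\label{eq:gibbs}
U(y_0)\le\frac d\Delta\,\mathfrak f(I)+36d,\qquad
\E\bar f(X)\le\frac\Delta d\,\E U(X)\le\mathfrak f(I)+37\Delta .
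\end{equation}

\subsection{Accuracy and cost of the samples}

The function $\frac d\Delta\bar f$ is $(C\sqrt{dP},\,d/\Delta)$-observable, and $\nabla^2U\succeq I/P$. Both step sizes are admissible. By \eqref{eq:W2}, a run for $\pi$ has squared error at most $CL^{-21}P^3/d^2+d^{-50}\le L^{-20}$. It takes $\tO(d^3/\Delta^2)$ queries. A run in line 4 has expected squared error $\tO(1/d)$ and takes $\tO(d^2/\Delta^2)$ queries. This gives the total query count.

By (F4), moving $Y$ moves the conditional law of $X$ by at most the same distance in $W_2$. So each vector $(V-V')/\sqrt{2\nu}$ can be coupled to its exact version with mean square error at most $CL^{-20}$.

Given the exact samples $X$, the exact vectors are independent, centered and $C$-subgaussian. There are $dL^{20}$ of them. The standard net argument \cite[Section 4.6]{Vershynin} shows that their empirical second moment is within $CL^{-10}$ of its conditional mean, in expected operator norm. That conditional mean is an average of $L^{20}$ independent matrices between $0$ and $I$, each with mean $\mathsf J$. By the matrix Hoeffding inequality \cite{Tropp}, it is within $C\sqrt L\,L^{-10}$ of $\mathsf J$ in expectation. By Cauchy--Schwarz, the coupling adds at most $CL^{-10}$. Markov's inequality then gives
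\begin{equation}\label{eq:Jhat}
\|\hat{\mathsf J}-\mathsf J\|\le L^{-4}\quad\text{with probability at least }1-L^{-5}.
\end{equation}

The output $\hat X$ of a run for $\pi$ satisfies $\E U(\hat X)\le Cd$, by \eqref{eq:gibbs} and the coupling. Apply \eqref{eq:avg} with $y=y_0$ to the runs for $\pi$, and with $y=\hat X$ to the runs in line 4. In both cases the expected average loss is at most $C\Delta$.

\subsection{Linearizing the conditional mean}

Let $\mathsf m(y)=\E[X\mid Y=y]$. Its Jacobian is $\Cov(X\mid Y=y)/\nu$. Define
\[
\mathcal T(z)=\frac{\E\,\mathsf m(X+\sqrt\nu z)-\E X}{\sqrt\nu}.
\]
Then $\E\mathcal T(\xi)=0$, $\E\nabla\mathcal T(\xi)=\mathsf J$ and $0\preceq\nabla\mathcal T\preceq I$. With $\theta=L^{-5}$, put
\begin{gather*}
\mathcal T_\theta(z)=\E\,\mathcal T(\theta z+\sqrt{1-\theta^2}\,\xi'),\qquad
\mathsf J_\theta(z)=\E\,\nabla\mathcal T(\theta z+\sqrt{1-\theta^2}\,\xi'),\\
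\mathcal R(z)=\mathcal T_\theta(z)-\theta\mathsf Jz .
\end{gather*}
Thus $\E\mathcal R(\xi)=0$ and $\nabla\mathcal R=\theta(\mathsf J_\theta-\mathsf J)$.

Integration by parts gives $\partial_i\mathsf J_\theta=\theta(1-\theta^2)^{-1/2}\,\E[\xi'_i\nabla\mathcal T]$. Apply Bessel's inequality to $(\nabla\mathcal T)w$ for each fixed $w$. This gives $\sum_i(\partial_i\mathsf J_\theta)^2\preceq2\theta^2I$. By (F2) and (F3), for all real $r$,
\[
\E\tr\exp\big(r(\mathsf J_\theta(\xi)-\mathsf J)\big)\le d\exp(Cr^2\theta^2).
\]
It follows that
\begin{equation}\label{eq:R}
\|\nabla\mathcal R(\xi)\|\le\theta L^{-4}\quad\text{with probability at least }1-d^{-20}.
\end{equation}
The bound $\|\nabla\mathcal R\|\le\theta$ holds always.

\subsection{The stretched Gaussian has small loss}

Let $\alpha=L^{-2}$, so that $\alpha\theta\sqrt\nu=2L$. Consider the convex combination
\[
(1-2\alpha)(y_0+2\xi)+\alpha\big(\E X+\sqrt\nu\,\mathcal T_\theta(\xi)\big)+\alpha\big(y_0-\sqrt\nu\,\mathcal R(\xi)\big).
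\]
It equals a constant vector plus $2((1-2\alpha)I+L\mathsf J)\xi$. We bound $\E\bar f$ at each of its three points.

At the first point the value is $\mathfrak f(I)$. At the second, Jensen's inequality bounds it by $\E\bar f(X)\le\mathfrak f(I)+37\Delta$. For the third, note that $\frac\pi2\sqrt\nu\,\theta L^{-4}\le2$. So (F2), \eqref{eq:R} and (F1) bound it by $\mathfrak f(I)+\Delta$. Here the exceptional event in \eqref{eq:R} is handled by the Lipschitz property of $\bar f$. Therefore
\begin{equation}\label{eq:fit}
\mathfrak f\big((1-2\alpha)I+L\mathsf J\big)\le\mathfrak f(I)+38\alpha\Delta .
\end{equation}

\subsection{The curved directions have small width}

Let $S$ be the support function of $(K+y_0)/2$. On this set $U\le Cd$, by convexity and \eqref{eq:inv}. Since $U$ is convex and nonnegative,
\[
S(\nabla U(x))\le\ip{\nabla U(x),x}+Cd .
\]
By (F4), $\E S(\nabla U(X))\le Cd$.

Integration by parts gives $(Y-\mathsf m(Y))/\nu=\E[\nabla U(X)\mid Y]$. Also $\xi-\mathcal T(\xi)$ is the conditional mean of $(Y-\mathsf m(Y))/\sqrt\nu$ given $\xi$. Jensen's inequality therefore yields
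\[
\E S(\theta\xi-\mathcal T_\theta(\xi))\le\E S(\xi-\mathcal T(\xi))\le C\sqrt\nu\,d .
\]
By (F2), (F1) and \eqref{eq:R}, we have $\E S(\mathcal R(\xi))\le C\theta L^{-4}\,\mathfrak w(I)$. Since $\theta(I-\mathsf J)\xi=\theta\xi-\mathcal T_\theta(\xi)+\mathcal R(\xi)$, we conclude that
\begin{equation}\label{eq:width}
\mathfrak w(I-\mathsf J)\le CL^{13}d+CL^{-4}\,\mathfrak w(I).
\end{equation}

\subsection{The iteration}

On the event \eqref{eq:Jhat}, we have $\hat{\mathsf J}^2\preceq2\mathsf J^2+2L^{-8}I$ and $\mathsf J^2\preceq2\hat{\mathsf J}^2+2L^{-8}I$. Hence
\[
\tfrac18(I+L\mathsf J)^2\preceq M^2\preceq(1-2\alpha)^2I+L^2\mathsf J^2\preceq\big((1-2\alpha)I+L\mathsf J\big)^2 .
\]
By \eqref{eq:fit}, an iteration increases $\mathfrak f(I)$ by at most $38\Delta/L^2$.

We also have $M^2\succeq(1-3\alpha)^2I$ and
\[
A\mathsf J^2A^\top\preceq A\Cov(X)A^\top/\nu\preceq I/(2d\nu).
\]
So an iteration shrinks $AA^\top$ by a factor no smaller than $(1-3\alpha)^2$, and it adds at most $L^2I/(2d\nu)$. Thus \eqref{eq:inv} persists through all $L$ iterations.

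For $j\in[0,1]$ we have $(1+Lj)^{-1}\le1-j+1/L$. With \eqref{eq:width}, this gives
\[
\mathfrak w(M^{-1})\le\sqrt8\,\big(\mathfrak w(I-\mathsf J)+\mathfrak w(I)/L\big)\le CL^{13}d+\mathfrak w(I)/2 .
\]
After $L$ iterations, $\mathfrak w(I)\le CL^{13}d$. Halving $A$ doubles the width, which is then at most $W$.

The event \eqref{eq:Jhat} holds in every iteration with probability at least $1-L^{-4}$. By Markov's inequality, the last sample has $U\le Cd$ with probability at least $0.99$. This is the first condition in \eqref{eq:frame}. Finally, apply Markov's inequality to the loss accumulated up to the first failure of \eqref{eq:Jhat}. It is $\tO(d^3/\Delta)$ with probability at least $0.99$. A union bound completes the proof.\qed

\end{document}
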